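# Confounder selection when only an unknown subset of the covariates has overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

The disjunctive cause criterion selects every pretreatment covariate that causes the treatment or the outcome. It removes confounding whenever some subset of the covariates blocks all backdoor paths, but the selected set may have no overlap. We determine what can be recovered when some unknown sufficient subset has its propensity score in [η, 1−η]. In general the average effect is not identified. For an outcome in [0,1], the smallest worst-case error with unlimited data is exactly (1−2η)/(2−2η), and it is attained by ignoring the covariates. Suppose next that the p selected covariates are discrete, that the propensity score is monotone in each, and that their negative dependence is bounded. For fixed p ≥ 2, numbers of levels and dependence bound, and for η ≤ 1/8, the minimax root mean squared error from n observations has order min{1, (nη^d)^{−1/2}}. Here d = 1 if the diagram and the subset are known, and d = 2 if only the list of causes is known. If, in addition, outcomes must be weighted using covariates and treatment alone, then d = p. For independent covariates of any type, with known distribution and known monotone propensity score, the bound with d = 2 holds with a factor of only √p.

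**Keywords:** Confounding; covariate selection; disjunctive cause criterion; minimax lower bound; positivity.

## 1. Introduction

Covariate adjustment needs two conditions. Treatment must be unconfounded given the covariates, and both treatments must occur within their strata. The second condition is called overlap or positivity. Enlarging the adjustment set often helps with the first condition and can only harm the second (D'Amour et al., 2021).

VanderWeele and Shpitser (2011) showed that little knowledge is needed for the first condition. If any subset of the pretreatment covariates blocks all backdoor paths, so does the set S of covariates that cause the treatment or the outcome. Their theorem does not address overlap, and S contains every measured determinant of treatment. When treatment follows a guideline, S may determine it completely even though a smaller sufficient set has ample overlap. They suggested stepwise selection for removing instruments from S. VanderWeele (2019) later advised removing covariates known to be instruments, which requires further knowledge.

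In this paper we ask whether the theorem can be extended to cover both conditions. If some subset is sufficient and has overlap, can the effect be recovered from the data and the list S? In general it cannot, and we find the exact worst-case error. Under a monotonicity condition and a bound on negative dependence it can, and for a fixed number of discrete covariates we find the cost. An analyst who knows a sufficient subset with overlap η has an effective sample size of nη. One who knows only S has nη². One who also fixes the weights before seeing the outcomes, in the spirit of Rubin (2007), has nη^p, where p is the size of S.

Existing guarantees for reducing a sufficient set typically assume overlap for the set being reduced (de Luna et al., 2011; Guo et al., 2022; Choo et al., 2024). Outcome-based reduction can improve precision (Shortreed and Ertefaie, 2017), and Luo et al. (2017) use it to weaken the common support condition. Those analyses are asymptotic at a fixed distribution. The cost of poor overlap is understood when the adjustment set is given (Khan and Tamer, 2010; Ma and Wang, 2020; Zeng et al., 2024). To our knowledge, the minimax cost of not knowing which sufficient set has overlap has not been determined before.

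Our arguments have several precedents. Peters (2015) relates the intersection property of conditional independence to connectedness of the support. Dong and Ma (2023) give spectral conditions under which additive functions can be extrapolated. Cai and Low (2004) and Juditsky and Nemirovski (2020) estimate linear functionals over unions of convex sets by comparing the sets in pairs, and Cai and Low show that linear estimators can be suboptimal there. What we add are inequalities that control these comparisons by the overlap of the individual subsets, together with matching lower bounds.

Section 2 sets out notation, and Section 3 states the two main theorems. Section 4 gives selection procedures and further bounds. Section 5 contains a numerical illustration and Section 6 a discussion. All proofs are in the Appendix.

## 2. Conditional Ignorability and Overlap

Let A be a binary treatment, Y an outcome and C the measured pretreatment covariates. The potential outcomes Y₀ and Y₁ lie in [0,1], and the target is Δ = E(Y₁ − Y₀). The variables follow nonparametric structural equations with independent errors on an acyclic diagram, which may include unmeasured variables (Pearl, 1995). No covariate is a descendant of A. A *cause* is an ancestor in the diagram. Faithfulness is not assumed.

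Write S = {X₁, …, X_p} for the covariates that cause A or Y, and X for their vector. For a covariate set T, let

$$e_T=\Pr(A=1\mid T),\qquad \bar e_T=\min(e_T,1-e_T),$$

and let e = e_S. We call T *sufficient* if it blocks all backdoor paths from A to Y. A sufficient set gives conditional ignorability, Y_a ⫫ A | T. We add overlap to the hypothesis of VanderWeele and Shpitser.

**Assumption 1.** Some sufficient set W ⊆ C satisfies η ≤ e_W ≤ 1−η almost surely.

The analyst knows S and η, but not W, and has n independent observations. The *risk* of an estimator is its root mean squared error. The minimax risk over a class of models is the smallest achievable worst-case risk.

When the covariates are discrete, we call a value z of X a *cell* and write P(z) = Pr(X = z). For T ⊆ S we regard e_T as a function of the cell.

## 3. The Limits of Selection from a List of Causes

**Theorem 1.** *Let 0 < η < 1/2 and b = (1−2η)/(2−2η).*

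*(a) There are two models satisfying Assumption 1 that have the same distribution of (C, A, Y) and have effects b and −b. Each has two three-level covariates. In both models, each covariate is a cause of A and a cause of Y other than through A.*

*(b) In every model satisfying Assumption 1,*

$$\left|\frac{E\{(2A-1)(Y-1/2)\}}{1-\eta}-\Delta\right|\le b .$$

Part (b) is a sensitivity bound of a familiar type (Tan, 2006; Masten and Poirier, 2018), and it would hold if W were unmeasured. Part (a) shows that, in the worst case, having measured W and listed its members as causes adds nothing.

Requiring 0 < e < 1 does not remove the difficulty. Modify both models so that, with probability ε, the covariates are drawn uniformly and treatment is assigned by a fair coin. Assumption 1 is preserved. Letting ε → 0 shows that the minimax risk is at least b for every n.

**Example 1.** Let X₁ and X₂ be independent Bernoulli(η), and let A = X₁ ⊕ X₂, where ⊕ is addition modulo 2. In one model Y_a = X₁, so {X₁} is sufficient and Δ = 0. In another Y_a = a ⊕ X₂, so {X₂} is sufficient and Δ = 1−2η. Both satisfy Assumption 1, and Y = X₁ in both.

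In the first model Y ⫫ X₁ | (A, X₂), so backward selection can discard the only confounder. Proposition 1 of VanderWeele and Shpitser therefore needs a positivity condition, such as the one imposed by Guo et al. (2022).

In Example 1, each covariate pushes treatment in a direction that depends on the other. Our second assumption excludes this. Write ∨ and ∧ for the coordinatewise maximum and minimum.

**Assumption 2.** Each X_j has at most m levels. The levels can be ordered so that:

(i) some version of e(z) is nondecreasing in each coordinate on the grid of cells;

(ii) for a constant κ ≥ 1, P(z∨z′)P(z∧z′) ≥ P(z)P(z′)/κ for all cells z and z′.

The orderings need not be known. Condition (i) covers additive logistic and probit propensity scores with coefficients of any size, as well as deterministic thresholds on an additive score. Condition (ii) holds with κ = 1 for independent covariates and for totally positive distributions (Karlin and Rinott, 1980). Every strictly positive distribution satisfies it for some κ. Neither condition requires overlap given S.

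Example 1 shows that (i) cannot simply be dropped. The same is true of (ii).

**Example 2.** Let X be uniform on (0,0), (1,0) and (0,1). Let e = 0 at (0,0), let e = 1/2 elsewhere, and let Y₀ = 0. The models Y₁ = X₁ and Y₁ = 1−X₂ satisfy (i), and they satisfy Assumption 1 with η = 1/4. They generate the same data, but their effects are 1/3 and 2/3.

Call an estimator *outcome-blind* if it has the form ω₀ + Σᵢ ωᵢYᵢ, where the coefficients depend only on the covariates and treatments in the sample. The weights may be negative. This class includes matching, stratification, inverse probability weighting, balancing weights and ordinary least squares, after any covariate selection that does not use the outcomes.

**Theorem 2.** *Fix p ≥ 2, m ≥ 2 and κ ≥ 1. For n ≥ 1 and 0 < η ≤ 1/8, consider the models with |S| = p that satisfy Assumptions 1 and 2. Up to positive factors depending only on p, m and κ, the minimax risk is*

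$$\min\{1,\ (n\eta^{d})^{-1/2}\},$$

*where*

*(a) d = 1 for estimators that are given the diagram and W;*

*(b) d = 2 for estimators that are given only S;*

*(c) d = p for outcome-blind estimators that are given only S.*

*The lower bounds use independent binary covariates. They remain valid if the distribution of (X, A) and all ancestral relations among the measured variables are known.*

The exponents have a simple explanation. Suppose that only patients with at least one of p rare indications are treated, and that one indication is unrelated to the potential outcomes. If we know which one, patients with that indication stand in for patients with none. If we do not, deciding between two candidates requires patients who have both. Weights that work for all candidates at once require patients who have all p. The upper bounds show that, up to constants, no model satisfying the assumptions is harder than this one.

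## 4. Selection Procedures and Further Bounds

With exact knowledge of conditional independences, monotonicity repairs backward selection.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and every cell has positive probability. Start with T = S, and repeatedly delete any X_j for which Y ⫫ X_j | (A, T∖{X_j}), until no deletion is possible. The final set T\* does not depend on the order of deletion. It satisfies Y_a ⫫ A | T\*, and its propensity score lies in [η, 1−η].*

In finite samples we weigh fit against overlap. For T ⊆ S, let μ̂_T(a,z) be the mean outcome among observations that have A = a and agree with z on T. Set it to 1/2 if there are none. Define

$$\hat\Delta_T=\frac1n\sum_{i=1}^n\{\hat\mu_T(1,X^{(i)})-\hat\mu_T(0,X^{(i)})\},$$

where X⁽ⁱ⁾ is the covariate vector of observation i. Let D(T) be the residual sum of squares of μ̂_T minus that of μ̂_S. Finally, put

$$\Omega(T)=\sum_{z:P(z)>0}\min\left\{P(z),\ \frac{\sqrt{P(z)/n}}{\bar e_T(z)}\right\},$$

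where division by zero gives ∞. Let Ω̂(T) be the same expression computed from the empirical distribution.

**Proposition 2.** *Suppose Assumption 2 holds and W ⊆ S is sufficient.*

*(a) If Ω(W) ≤ ρ and T̂ minimizes D(T) + Ω̂(T)/ρ, then Δ̂_T̂ has risk at most Kρ, where K depends only on p, m and κ.*

*(b) For each δ > 0 there are τ and K_δ, depending only on δ, p, m and κ, with the following property. If T̂ minimizes Ω̂(T) subject to D(T) ≤ τ, then |Δ̂_T̂ − Δ| ≤ K_δ Ω(W) with probability at least 1−δ.*

Part (a) attains the rate in Theorem 2(b). Part (b) needs no knowledge of η.

When overlap is controlled only by a tail bound, not knowing the diagram changes the power of n.

**Proposition 3.** *Fix p ≥ 3, m ≥ 2, κ ≥ 1, γ > 0 and β ≥ 2. Consider the models satisfying Assumption 2 in which some sufficient W ⊆ S has Pr(ē_W ≤ s) ≤ (βs)^γ for all s > 0. The minimax risk has order*

$$n^{-\min\{1/2,\ \gamma/(\gamma+d)\}},$$

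*with d = 1 if the diagram and W are given, and d = 2 if only S is given.*

Thus, for 1 ≤ γ < 2, root-n estimation is possible with the diagram and W, and impossible with the list of causes alone.

The constants in Theorem 2 grow quickly with p. The last two results make the dependence on p explicit.

**Proposition 4.** *Suppose Assumption 1 holds, X₁, …, X_p are independent real random variables, and e is monotone in each coordinate. If the distribution of (X, A) is known, there is an estimator whose risk is at most an absolute constant times {p/(nη²)}^{1/2}.*

This result assumes neither discreteness of the covariates nor smoothness or sparsity of the outcome regression.

**Proposition 5.** *Let p ≥ 2 and 0 < η ≤ 1/8. Let the X_j be independent Bernoulli(2η), with e(0) = 0 and e(z) = 1/2 for z ≠ 0. Over the models that have this distribution of (X, A) and satisfy Assumption 1, every outcome-blind estimator has worst-case risk at least*

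$$\frac{(1-2\eta)^p}{8p+2\sqrt{2n(2\eta)^p}} .$$

*The same bound holds for every estimator that is unbiased in all these models.*

For instance, take η = 1/(4p). An outcome-blind estimator then needs more than (2p)^p observations to bring its worst-case risk below 1/(20p). The estimator of Proposition 4 needs O(p⁵).

## 5. A Numerical Illustration

Two independent indications X₁ and X₂ each have prevalence 0.004. A patient with either is treated with probability 1/2, and no other patient is treated. The outcome is binary, with probability 0.5 in the absence of treatment. Under treatment its probability is 0.3 + 0.4X₁ in model I and 0.7 − 0.4X₂ in model II. The effects are −0.198 and +0.198, and both models have η = 0.002. Direct calculation for n = 50,000 gives the following.

| (X₁, X₂) | Expected number treated | E(Y₁ given X), model I | E(Y₁ given X), model II |
|---|---|---|---|
| (0,0) | 0 | 0.3 | 0.7 |
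| (1,0) | 99.6 | 0.7 | 0.7 |
| (0,1) | 99.6 | 0.3 | 0.3 |
| (1,1) | 0.4 | 0.7 | 0.3 |

An analyst who knows which indication is the confounder has a standard error of about 0.046. However, the observed distributions differ only in the last row, and with probability 0.67 that row contains no treated patient. Any method that knows only that both indications are causes therefore gets the sign of the effect wrong with probability at least 1/3 in one of the two models.

## 6. Concluding Remarks

The guarantee of the disjunctive cause criterion cannot in general be extended from ignorability to identification. Under Assumption 2 it can, provided the criterion is followed by further selection. In the setting of Theorem 2, not knowing the diagram squares the overlap constant, and declining to look at the outcomes raises it to the power p.

Several questions remain. Assumption 2 is sufficient, but we do not claim that it is necessary. We have not shown that the factor √p in Proposition 4 is sharp. We also do not know whether the dimension-free inequality behind that result, Lemma 3, extends to totally positive distributions.

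## Appendix

For discrete covariates put N = m^p and Q(z) = P(z)e(z). The letter K denotes constants depending only on p, m and κ. We usually argue for the treated arm. Reversing all orderings makes 1−e nondecreasing and preserves Assumption 2(ii), so the same arguments apply to the untreated arm.

### A.1 Three lemmas

The first lemma is the standard separation argument behind the disjunctive cause criterion; compare Smucler et al. (2022).

**Lemma 1.** *If W ⊆ C is sufficient, there is a set O ⊆ S such that Y_a ⫫ (A, X) | O for a = 0, 1, and e_O = e_{W∩S}.*

*Proof.* Let G′ be the diagram with the arrows out of A deleted. Then W d-separates A from Y in G′. By Lauritzen et al. (1990), this is equivalent to separation in the moral graph of A, Y, W and their ancestors. The moral graph M of A, Y and their ancestors in G′ is a subgraph of that graph, and its measured covariates are exactly S. Hence W₀ = W∩S separates A from Y in M.

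Let L consist of the members of S∖W₀ that remain connected to A when W₀ is deleted from M. Let R consist of the other members of S∖W₀. Then W₀ d-separates (A, L) from (Y, R) in G′.

Substitute the constant a for A in the equations of its children. The resulting system has diagram G′, leaves A and X unchanged, and has outcome Y_a. Therefore (A, L) ⫫ (Y_a, R) | W₀. Take O = W₀ ∪ R. ∎

Write μ_a = E(Y_a | O), extended to null strata of O with values in [0,1]. Then E(Y | A = a, X) = μ_a and Δ = E(μ₁ − μ₀). Under Assumption 1, e_O is a conditional expectation of e_W, so η ≤ e_O ≤ 1−η.

**Lemma 2.** *Suppose Assumption 2 holds. Let P(z) > 0, and let 𝒯 be a nonempty family of subsets of S. There are cells v_I, indexed by the nonempty subfamilies I ⊆ 𝒯, with two properties.*

*(a) If h is a sum of functions, each depending only on the coordinates in one member of 𝒯, then*

$$h(z)=\sum_{I\ne\emptyset}(-1)^{|I|+1}h(v_I).$$

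*(b) Each I has a nonempty subfamily I′, with at most p members, such that*

$$Q(v_I)\ge P(z)\prod_{T\in I'}\frac{e_T(z)}{\kappa N}.$$

*Proof.* For T ∈ 𝒯, let P_T be the total probability of the cells that agree with z on T. Let u_T maximize Q among these cells, so that Q(u_T) ≥ P_T e_T(z)/N. Define

$$v_I=z\vee\bigvee_{T\in I}u_T,\qquad v_\emptyset=z.$$

The cells v_I and v_{I∪{T}} agree on T. For a function of the coordinates in T, the alternating sum over all I ⊆ 𝒯 therefore cancels in pairs. This proves (a).

For any v ≥ z, the cell v∧u_T agrees with z on T and so has probability at most P_T. Assumption 2(ii) gives P(v∨u_T) ≥ P(v)P(u_T)/(κP_T). Since e(v∨u_T) ≥ e(u_T), we obtain

$$P(v\vee u_T)\ \ge\ Q(v\vee u_T)\ \ge\ P(v)\,\frac{e_T(z)}{\kappa N}. \tag{1}$$

For each of the p coordinates, choose a member T of I whose u_T is largest in that coordinate. These choices form a subfamily I′ with v_{I′} = v_I. Starting from z, apply (1) once for each member of I′. ∎

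**Lemma 3.** *Suppose the X_j are independent and e is monotone in each coordinate. Let f and g be square-integrable functions of T and T′ respectively, where T, T′ ⊆ S. Then*

$$E\{e_T\,e_{T'}(f-g)^2\}\le 3\,E\{A(f-g)^2\}.$$

*Proof.* After changing signs of coordinates, e is nondecreasing. Integrate out the coordinates outside T∪T′ and condition on those in T∩T′. It suffices to prove the resulting conditional inequality.

We now have independent vectors x and y, functions f(x) and g(y), and a nondecreasing function e(x,y). Put e₁(x) = E_y e(x,y), e₂(y) = E_x e(x,y), α = E e and J = E{e(f−g)²}. We may assume α > 0.

Let x′ be an independent copy of x. For fixed y, expanding the square about g(y) gives

$$E_{x,x'}\big[e(x,y)e(x',y)\{f(x)-f(x')\}^2\big]\le 2e_2(y)\,E_x\big[e(x,y)\{f(x)-g(y)\}^2\big].$$

Harris's (1960) inequality states that bounded nondecreasing functions of independent variables are nonnegatively correlated. It gives E_y{e(x,y)e(x′,y)} ≥ e₁(x)e₁(x′). Averaging the display over y and using e₂ ≤ 1, we find

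$$2\alpha^2\operatorname{var}(f\mid A=1)=E\big[e_1(x)e_1(x')\{f(x)-f(x')\}^2\big]\le 2J.$$

By symmetry, α² var(g | A=1) ≤ J. By Cauchy–Schwarz, α²{E(f−g | A=1)}² ≤ αJ ≤ J. Finally, independence of x and y gives

$$E\{e_1e_2(f-g)^2\}=\alpha^2\big[\operatorname{var}(f\mid A=1)+\operatorname{var}(g\mid A=1)+\{E(f-g\mid A=1)\}^2\big],$$

which is at most 3J. ∎

### A.2 Proof of Theorem 1

(a) Put π = 1/{4(1−η)}. Consider two populations of response types (Y₀, Y₁).

| Probability | Type in population 1 | Type in population 2 | Pr(A = 1 given type) |
|---|---|---|---|
| π | (0,0) | (1,1) | 1−η |
| π | (1,1) | (0,0) | η |
| 1−2π | (0,1) | (1,0) | 1/2 |

Since π(1−η) = 1/4 and πη + (1−2π)/2 = 1/4, the pair (A,Y) is uniform on {0,1}² in both populations. The effects are ±(1−2π) = ±b.

Draw (A,Y) uniformly. Given (A,Y), draw X₁ and X₂ independently, with X_j following the conditional distribution of the type in population j. The type X_j together with A then determines Y, for either j.

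In model 1, generate (X₁, X₂, A) from this joint distribution using the arrows X₂ → X₁, X₁ → A and X₂ → A. Give Y the parents A and X₁, and read Y_a from the type X₁. Then {X₁} is sufficient, and its propensity score takes the values η, 1/2 and 1−η. Model 2 exchanges the roles of X₁ and X₂. Both models reproduce the joint distribution above, and both have the stated causal relations.

(b) Let ν_a = E(Y_a | W) − 1/2, so that |ν_a| ≤ 1/2. By ignorability,

$$\Delta-\frac{E\{(2A-1)(Y-1/2)\}}{1-\eta}=E\left\{\nu_1\Big(1-\frac{e_W}{1-\eta}\Big)-\nu_0\Big(1-\frac{1-e_W}{1-\eta}\Big)\right\}.$$

The two factors in parentheses are nonnegative and sum to 2b. ∎

### A.3 Proof of Proposition 1

Let F_a(z) be the conditional distribution of Y_a given O, regarded as a function of the cell. Let O\* ⊆ O consist of the coordinates on which F₀ or F₁ depends. By the contraction property of conditional independence, Y ⫫ X | (A,T) at every stage. Hence F₁ depends only on T among cells with e > 0, and F₀ depends only on T among cells with e < 1.

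Suppose X_j ∈ O∖T, and let z ≤ z′ differ only in coordinate j. Since e_O(z) > 0, some cell u agrees with z on O and has e(u) > 0. Raise its jth coordinate to z′_j, and call the result u′. Then e(u′) > 0, and u′ agrees with u on T. Thus

$$F_1(z)=F_1(u)=F_1(u')=F_1(z').$$

Starting from z′ and lowering the coordinate gives the same conclusion for F₀. So O\* ⊆ T at every stage.

Any member of T∖O\* can be deleted, and the procedure therefore ends at O\*. The distribution of Y_a given (A,X) depends only on O\*, which gives ignorability. The propensity score of O\* is a conditional expectation of e_O, which gives overlap. ∎

### A.4 Proof of Proposition 2

Take O from Lemma 1, so that Ω(O) = Ω(W). Put

$$\xi=\sum_i\{\hat\mu_S(A_i,X^{(i)})-\mu_{A_i}(X^{(i)})\}^2.$$

The fitted vector of μ̂_O is the projection of that of μ̂_S onto a space containing the true regression. Hence D(O) ≤ ξ.

*Sampling variation.* Consider all counts B of observations in a stratum of some T ⊆ S, with or without a specified treatment. Let H ≥ 1 be the smallest number such that

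$$H^{-1}\le\frac{B+1}{EB+1}\le H\ \text{ for all these counts},\qquad \sum_z|\hat P(z)-P(z)|\le \frac{H}{\sqrt n},\qquad \xi\le H.$$

Each moment of H is bounded in terms of p and m alone. To see this, note that t = |B−EB|/(EB+1)^{1/2} has uniformly bounded moments for binomial B. It satisfies B+1 ≤ (1+t)(EB+1) and EB+1 ≤ (2+t²)(B+1). Hoeffding's inequality handles the second condition. Applied given the covariates and treatments, it also handles each of the at most 2N cell-by-treatment terms of ξ.

*Comparison of Ω̂ with Ω.* Multiplied by n, a term of Ω(T) equals min{x, y√x/w}. Here x is the expected count in the cell, y ≥ x is that in its T-stratum, and w ≤ y is that in the smaller arm of the stratum. One plus this quantity is within absolute constant factors of

$$\min\{x+1,\ (y+1)\sqrt{x+1}/(w+1)\}.$$

This is checked separately for x ≤ 1, for x > 1 with w ≥ 1, and for x > 1 with w < 1. Replacing expected counts by observed counts changes the last display by a factor of at most H³. The largest cell shows that Ω(T) and Ω̂(T) are both at least 1/(N√n). Consequently,

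$$(KH^3)^{-1}\le\hat\Omega(T)/\Omega(T)\le KH^3. \tag{2}$$

*The error for an arbitrary T.* Put h = μ̂_T(1,·) − μ₁. Then |h| ≤ 1 and Σᵢ Aᵢh(X⁽ⁱ⁾)² ≤ 2D(T) + 2ξ. For every cell v, it follows that

$$nQ(v)h(v)^2\le H\{2D(T)+2\xi+1\}\le 3H^2\{1+D(T)\}.$$

Apply Lemma 2 with 𝒯 = {O, T}. For P(z) > 0 it gives

$$P(z)|h(z)|\le\min\left\{P(z),\ KH\sqrt{1+D(T)}\,\sqrt{\frac{P(z)}{n\,e_O(z)e_T(z)}}\right\}.$$

Use (e_O e_T)^{1/2} ≥ min(ē_O, ē_T) and sum over z. Treat the other arm in the same way. Replacing P by P̂ costs at most 2H/√n. Thus, simultaneously for all T,

$$|\hat\Delta_T-\Delta|\le KH\sqrt{1+D(T)}\,\{\Omega(T)+\Omega(W)\}. \tag{3}$$

*Conclusion.* In (a), comparison with O gives D(T̂) + Ω̂(T̂)/ρ ≤ KH³. By (2) and (3), the error is at most KH⁹ρ, and the moment bounds finish the proof.

In (b), choose τ so that Pr(H > τ) ≤ δ. When H ≤ τ, the set O satisfies the constraint, and so Ω̂(T̂) ≤ Ω̂(O). Apply (2) and (3). ∎

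### A.5 Upper bounds in Theorem 2 and Proposition 3

The estimator zero is outcome-blind and has risk at most 1. It therefore suffices to prove the bounds K(nη^d)^{−1/2} in Theorem 2.

*Known diagram.* The diagram and W determine O. If a stratum mean is based on B observations, its conditional mean squared error is at most 2/(B+1). For B binomial with parameters n and r, we have E{1/(B+1)} ≤ 1/(nr). Minkowski's inequality now bounds the risk of Δ̂_O by

$$K\sum_{z:P(z)>0}\min\left\{P(z),\sqrt{\frac{P(z)}{n\,\bar e_O(z)}}\right\}+\frac K{\sqrt n}. \tag{4}$$

Under Assumption 1 this is at most K(nη)^{−1/2}.

*Only S known.* The proof of Lemma 1 shows that W∩S is sufficient, and it inherits the overlap of W. Apply Proposition 2(a) to this set with ρ = (N/n)^{1/2}/η.

*Tail bounds.* In Proposition 3, P(z) ≤ {βē_W(z)}^γ for every cell. Each term of (4), with d = 1, or of Ω(W), with d = 2, is therefore at most

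$$\min\{P(z),\ \beta\,n^{-1/2}P(z)^{(1-d/\gamma)/2}\}.$$

This is at most βn^{−1/2} if γ ≥ d, and at most βn^{−γ/(γ+d)} otherwise. Use (4) and Proposition 2(a).

*Outcome-blind estimation.* For each cell z, let 𝒯_z consist of the sets T for which

$$\sum_i 1\{X^{(i)}\text{ agrees with }z\text{ on }T\}(A_i-\eta/2)\ge0. \tag{5}$$

Let B_v and Ȳ_v be the number and the mean outcome of the treated observations in cell v. Put M = 2^{2^p}. Call coefficients (c_v) *admissible* if:

- they vanish where B_v = 0;
- Σ|c_v| ≤ M;
- Σc_v f(v) = f(z) whenever f depends only on one member of 𝒯_z.

Choose admissible coefficients that minimize Σc_v²/B_v, and set μ̃(z) = Σc_vȲ_v. If there are none, set μ̃(z) = 0. The coefficients do not involve the outcomes, and |μ̃(z)| ≤ M.

Fix z with P(z) > 0 and put λ = nP(z)η^p. By Chebyshev's inequality, (5) fails for a set with e_T(z) ≥ η with probability at most 8/{nP(z)η}. The same bound applies to the probability that (5) holds for a set with e_T(z) < η/4. Also, Pr{B_v < nQ(v)/2} ≤ 4/{nQ(v)}. Outside an event of probability K/λ, we therefore have:

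- O ∈ 𝒯_z;
- e_T(z) ≥ η/4 for all T ∈ 𝒯_z;
- B_v ≥ nQ(v)/2 whenever Q(v) ≥ P(z){η/(4κN)}^p.

When these hold, Lemma 2 supplies admissible coefficients with Σc_v²/B_v ≤ K/λ. Given the covariates and treatments, μ̃(z) is then unbiased for μ₁(z), because O ∈ 𝒯_z, and its variance is at most K/λ. On the exceptional event its error is at most M+1. Hence

$$E\{\tilde\mu(z)-\mu_1(z)\}^2\le \frac{K}{nP(z)\eta^p}.$$

By Minkowski's inequality, Σ_z P̂(z)μ̃(z) estimates E(Y₁) with risk at most K(nη^p)^{−1/2}. Subtracting the corresponding estimator of E(Y₀) gives an outcome-blind estimator of Δ. ∎

### A.6 Lower bounds in Theorem 2 and Propositions 3 and 5

Let q = 2η ≤ 1/4. Let U₁, …, U_p be unmeasured independent Bernoulli(q) variables, and set X_l = U_l. For d ∈ {1, 2, p}, put

$$e(z)=\tfrac12\,1\{(z_1,\dots,z_d)\ne0\}.$$

Let Y₀ = 0. Let Y₁ be Bernoulli with mean μ(U), where μ does not depend on some coordinate j ≤ d. The diagram has the arrows U_l → X_l → A for all l, the arrows U_l → Y for l ≠ j, and A → Y.

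The set W = S∖{X_j} is sufficient, and e_W takes values in {η, 1/2}. Assumption 2 holds with κ = 1. Neither the distribution of (X,A) nor the ancestral relations among measured variables depend on μ or j.

*The cases d = 1 and d = 2.* Let 0 < t ≤ 1/4. For d = 1, compare the constant functions μ = 1/2 ± t, which have the same diagram and the same W. For d = 2, compare

$$\mu(z)=\tfrac12+t(2z_1-1)\qquad\text{and}\qquad \mu(z)=\tfrac12+t(1-2z_2).$$

In each comparison the effects differ by at least t. The observed distributions differ only among treated units with X₁ = … = X_d = 1. These units have probability q^d/2, and their outcome probabilities are 1/2 ± t.

Bounding Kullback–Leibler divergence by chi-squared divergence, the divergence between the two samples is at most

$$\frac{nq^d}{2}\cdot\frac{4t^2}{1/4-t^2}\le 11\,nq^dt^2.$$

Take t = min{1, (nq^d)^{−1/2}}/5. By Pinsker's inequality, the total variation distance is below 1/2. In one of the two models, any estimator then has error at least t/2 with probability at least 1/4, and so has risk at least t/4. This proves the lower bounds in Theorem 2(a) and (b).

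*Proposition 3.* Modify these two comparisons so that Pr(X₃ = 0) = q^γ. Keep e and μ as above when X₃ = 0, and set e = μ = 1/2 when X₃ = 1. Assumption 2 still holds. Also, ē_W = 1/2 except on an event of probability at most q^γ, where it equals q/2. The tail condition therefore holds.

The effects now differ by at least tq^γ, and the divergence is at most 11nq^{γ+d}t². The choice q = n^{−1/(γ+d)}/4, t = 1/5 gives a lower bound of order n^{−γ/(γ+d)}. The choice q = 1/4, t = n^{−1/2}/5 gives one of order n^{−1/2}.

*The case d = p.* For j = 0, …, p, let z^j be the cell whose first j coordinates are 1 and whose other coordinates are 0. Consider

$$\mu^0\equiv\tfrac12,\qquad \mu^j=\tfrac12+\tfrac12\,1\{z\in\{z^{j-1},z^j\}\}\quad(j=1,\dots,p).$$

For j ≥ 1, the function μ^j does not depend on coordinate j. All these models are therefore allowed.

Suppose an outcome-blind estimator has risk at most ε in each. Let w_j be its total weight on the treated observations in cell z^j, and put r_j = w_j − P(z^j). Since e(0) = 0, we have w₀ = 0.

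Given the covariates and treatments, the biases under μ^j and μ⁰ differ by (r_{j−1} + r_j)/2. The covariates and treatments have the same distribution in all these models, so ‖r_{j−1} + r_j‖₂ ≤ 4ε. Taking the alternating sum over j gives

$$\|w_p-s\|_2\le4p\varepsilon,\qquad\text{where } s=q^p+(-1)^{p+1}(1-q)^p .$$

Because q ≤ 1/4, we have |s| ≥ (1−q)^p/2.

Let B count the treated observations in z^p, so that EB = nq^p/2. If B = 0 then w_p = 0. Otherwise, the conditional variance of the estimator under μ⁰ is at least w_p²/(4B). By Cauchy–Schwarz, E|w_p| ≤ ε(2nq^p)^{1/2}. Therefore

$$\tfrac12(1-q)^p\le|s|\le\varepsilon\{4p+\sqrt{2nq^p}\}.$$

This proves the first claim of Proposition 5 and the lower bound in Theorem 2(c).

For an unbiased estimator, let w_j instead be the derivative of its expectation with respect to μ(z^j), evaluated at μ ≡ 1/2. Again w₀ = 0. Unbiasedness on the segment from μ⁰ to μ^j gives r_{j−1} + r_j = 0, and so w_p = s. The Fisher information for μ(z^p) is 2nq^p. By the Cramér–Rao inequality the variance is at least s²/(2nq^p), which proves the second claim. ∎

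### A.7 Proof of Proposition 4

Let 𝒲 be the known family of sets T ⊆ S with η ≤ e_T ≤ 1−η. It contains O.

Fix T and T′ in 𝒲. If h is a sum of a square-integrable function of T and one of T′, Lemma 3 gives

$$(Eh)^2\le Eh^2\le 3\eta^{-2}E(Ah^2).$$

By the Riesz representation theorem, there is a function g₁(X) with E(Ag₁²) ≤ 3/η² and E(Ag₁h) = Eh for all such h. Construct g₀ in the same way for the untreated arm. The variable

$$Ag_1Y-(1-A)g_0Y$$

has variance at most 6/η². Its mean is Δ whenever O ∈ {T, T′}.

If n < 2p+1, the estimator zero suffices. Otherwise, form 2p+1 disjoint blocks, each with ⌊n/(2p+1)⌋ observations. For each unordered pair, including T = T′, let Δ̂(T,T′) be the median of the block means of this variable. Each block mean has standard deviation at most

$$\sigma=\{12(2p+1)/n\}^{1/2}/\eta.$$

Let ε be the largest value of |Δ̂(O,T′) − Δ| over T′ ∈ 𝒲. A median can deviate by more than sσ only if at least p+1 block means do. Chebyshev's inequality and a union bound give

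$$\Pr(\varepsilon>s\sigma)\le 2^p\,2^{2p+1}s^{-2(p+1)}\le(8/s^2)^{p+1}.$$

Hence E(ε²) is at most an absolute constant times σ².

Choose T̂ ∈ 𝒲 to minimize

$$\max_{T'\in\mathcal W}|\hat\Delta(T,T')-\hat\Delta(T,T)|,$$

and report Δ̂(T̂,T̂). The criterion is at most 2ε at T = O, and so it is at most 2ε at T̂. The reported value is therefore within 2ε of Δ̂(T̂,O), and within 3ε of Δ. ∎
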